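# Combining the Causal Judgments of Experts Who Agree on Every Shared Experiment

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that several experts study overlapping sets of time-ordered variables, and that any two of them predict the same result for every experiment that both have considered. Must one causal model reproduce all their predictions? Without interventions, classical theorems say that this is guaranteed exactly when the sets of variables form an acyclic hypergraph. We prove the corresponding theorems for causal models, where acyclicity is not enough even for two experts. If the experts report probabilities, agreement guarantees a combined model iff, for every intervention, the variable sets of the experts who considered it, together with its past, form an acyclic hypergraph. If they report only which outcomes are possible, as in the can-explain relation of Friedenberg and Halpern (2018), the exact condition is strictly stronger. We also prove a dichotomy for probabilistic models: for each fixed pattern of focus areas, either agreeing experts can always be combined, or deciding whether they can be is EXP-complete.

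## 1 Introduction

An agency choosing a treatment policy rarely has one expert who understands all the relevant factors. One expert may know how the effect of a drug varies with a genetic marker, another how it varies with age, and a third what its side effects are. The agency can check that the experts agree wherever their areas overlap. It would like to conclude that there is a single causal model in which they are all right. This paper determines exactly when that conclusion is warranted.

Without interventions, the answer is classical. Vorob'ev (1962) showed that distributions that agree on their overlaps are guaranteed to have a joint extension iff their sets of variables form an acyclic hypergraph. Beeri, Fagin, Maier, and Yannakakis (1983) obtained the same condition for relations, that is, for reports of which outcomes are possible. In particular, two experts who agree can always be combined.

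Much less is known for causal models. Bradley, Dietrich, and List (2014) showed that no aggregation rule meets a natural list of requirements. Alrajeh, Chockler, and Halpern (2020) combine models when, for each variable, one expert has a more detailed account than the other. Friedenberg and Halpern (2018) (FH below) take into account which variables each expert has tested. They prefer an expert who has tested more, provided that she *can explain* each of the other's observations by some choice of context. Both approaches need a best-informed expert for every variable. Moreover, FH show that their combined model may fail to explain the models that it was built from. They trace this to the fact that their relation considers one variable at a time, and they leave the explanation of joint outcomes undefined.

Janzing (2018) calls the general question the *causal marginal problem*. Gresele et al. (2022) treat instances of it by linear programming, and show that data on additional variables can refute a counterfactual claim. Abramsky, Barbosa, and Searle (2024) study local and global consistency in causal measurement scenarios, and announce a Vorob'ev-type theorem for scenarios with bounded memory. Their local models must agree on distributions over entire response strategies, which in our setting would mean agreeing on counterfactuals that no experiment reveals. As far as we know, the patterns of overlap for which agreement on experiments suffices have not been characterized.

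We give such a characterization, for any number of experts, each observing and intervening on her own set of variables. We assume that the temporal order of the variables is known, and we allow arbitrary confounding. There are three results.

- For probabilistic reports, agreement guarantees a combined model iff the pattern of focus areas is *causally acyclic* (Theorem 3.2). Vorob'ev's condition is the special case where nobody intervenes.
- For reports of possible outcomes, where agreement means that the experts can explain one another's joint observations, the pattern must also be *aligned* (Theorem 4.2). Thus the two classical conditions, which coincide, come apart once there are interventions.
- For every fixed pattern that is not causally acyclic, deciding whether agreeing probabilistic models can be combined is EXP-complete (Theorem 5.1). So whenever agreement is not enough, no polynomial-time test can make up the difference.

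Section 2 sets up the framework and shows the two ways in which agreeing experts can conflict. Sections 3 and 4 treat the probabilistic and possibilistic cases. Section 5 proves the dichotomy, and Section 6 discusses what remains open.

## 2 Causal Models and Experiments

We use structural equations, as in Halpern and Pearl (2005). Fix a finite set $\mathcal V$ of endogenous variables, totally ordered by $<$, each with a finite range. For $S\subseteq\mathcal V$, let $\mathcal R(S)$ be the set of assignments to $S$, and let $S_{<X}$ consist of the members of $S$ that precede $X$. We write $v_T$ and $v_{<X}$ for restrictions of an assignment $v$.

A *causal model* $M$ on $S$ has a finite nonempty set of *contexts* (settings of its exogenous variables) and an equation $C=F_C(u,v_{<C})$ for each $C\in S$. The equation gives the value of $C$ in terms of the context $u$ and the earlier variables in $S$. A *probabilistic* model also has a distribution that gives each context positive probability. Different models may have different contexts.

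For $v\in\mathcal R(S)$, let
$$O_u(v)=\{C\in S: v_C\ne F_C(u,v_{<C})\}$$
be the set of variables that must be *overridden* to produce $v$ in context $u$. The intervention $D\gets v_D$ has outcome $v$ iff $O_u(v)\subseteq D$. So the results of the experiments on $D$ are described by
$$B^M_D=\{v: O_u(v)\subseteq D\text{ for some }u\},\qquad P^M_D(v)=\Pr(O_u(v)\subseteq D).$$
The set $B^M_D$ contains the possible outcomes, and grows with $D$. The number $P^M_D(v)$ is the probability of $v$ under $D\gets v_D$.

A *table* on $S$ is a nonnegative function on $\mathcal R(S)$. We use $|_T$ both for the marginal of a table on $T$ and for the projection of a set of assignments. The model $M|_T$ is obtained by substituting away the variables outside $T$. For $D\subseteq T$, its results are $B^M_D|_T$ and $P^M_D|_T$.

**Definition 2.1.** A *pattern* is a nonempty list $(S_1,A_1),\dots,(S_m,A_m)$ with $A_i\subseteq S_i\subseteq\mathcal V$ and $S_i\neq\emptyset$. The *scope* $S_i$ contains the variables that expert $i$ observes. Her *focus* $A_i$ contains those whose effects she has tested.

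Expert $i$ provides a model $M_i$ on $S_i$ and vouches for its results for every $D\subseteq A_i$, including $D=\emptyset$. We write these results as $B^i_D$ and $P^i_D$. One person may contribute several pairs. For example, an expert with an FH focus function $\mathcal G$ can contribute $(\mathcal G(C)\cup\{C\},\mathcal G(C))$ for each $C$.

**Definition 2.2.** The models $M_1,\dots,M_m$ *agree probabilistically* if
$$P^i_D|_{S_i\cap S_j}=P^j_D|_{S_i\cap S_j}\quad\text{for all }i,j\text{ and all }D\subseteq A_i\cap A_j.$$
A model $M$ on $\mathcal V$ is a *probabilistic combination* of them if $P^M_D|_{S_i}=P^i_D$ for all $i$ and all $D\subseteq A_i$. A pattern is *probabilistically safe* if, for all choices of ranges, models that agree have a combination. The *possibilistic* notions are defined in the same way, with $B$ in place of $P$.

Agreement is clearly necessary for combination. Taking supports shows that probabilistic agreement implies possibilistic agreement, and that a probabilistic combination is a possibilistic one.

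The inclusion $B^i_D\subseteq B^M_D|_{S_i}$ is the main clause of FH's can-explain relation, applied to joint outcomes: whatever expert $i$ sees in an experiment happens in some context of $M$. The reverse inclusion says that $M$ allows nothing that she rules out. Without it, a model in which anything can happen would combine all experts.

**Example 2.3.** Let $Z_1<Z_2<X<Y$ be binary, where $Z_1$ and $Z_2$ are genetic markers, $X$ is a treatment, and $Y$ is recovery. Expert $i$ has scope $\{Z_i,X,Y\}$ and focus $\{X\}$. In both models the marker is a fair coin and $X=0$. Expert 1 has $Y=Z_1$, while expert 2 has $Y=Z_2\ \mathsf{XOR}\ X$.

The experts agree, since both say that half the patients recover, whether treated or not. But treatment cannot change a marker. So in a combination, expert 1 requires that treatment changes nobody's outcome, and expert 2 requires that it changes everybody's. There is no combination of either kind. The four constraints linking the two markers to the two treatment arms have the form familiar from the inequality of Clauser et al. (1969). □

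**Example 2.4.** Let $Z<X<Y<Y'$ be binary, where $Y'$ is a side effect. The scopes are $\{Z,X,Y\}$ and $\{X,Y,Y'\}$, and both experts have focus $\{X\}$. Expert 1 allows either value of $Z$, and has $X=Z$ and $Y=Z$. Expert 2 has three contexts. In two of them, the equations for $(X,Y,Y')$ are the constants $(0,0,0)$ and $(1,1,0)$. In the third, they are $X=0$, $Y=X$, and $Y'=X$.

The experts agree possibilistically. Without intervention, $(X,Y)$ is $(0,0)$ or $(1,1)$, and under an intervention on $X$, either value of $Y$ is possible. Now expert 2 says that $X=Y=Y'=1$ can occur, but only under intervention. A combination thus has a patient who would not take the treatment, but recovers when given it. Expert 1 says that a patient who would not take the treatment has $Z=0$, and so does not recover. Again there is no combination. □

We need some standard facts about hypergraphs. A family $\mathcal H$ of sets of variables is *acyclic* if it has a *join tree*, that is, a tree on its members in which the members containing any given variable form a subtree. Tables, or sets of assignments, on the members of $\mathcal H$ are *consistent* if any two have the same marginal, or projection, on their common variables.

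**(H1)** If $\mathcal H$ is acyclic, then consistent tables on its members are the marginals of one table (Vorob'ev 1962), and consistent sets of assignments are the projections of one set (Beeri et al. 1983).

**(H2)** $\mathcal H$ is cyclic iff it has a *core*. This is a set $W$ of at least three variables such that the maximal sets of the form $S\cap W$ with $S\in\mathcal H$, called the *faces*, are either the edges of a cycle through all of $W$, or all the subsets of $W$ of size $|W|-1$ (Beeri et al. 1983, Theorem 3.4; Atserias and Kolaitis 2021, Lemma 3).

## 3 Combining Probabilistic Models

For $D\subseteq\mathcal V$, let $J(D)=\{i:D\subseteq A_i\}$ be the set of experts who have considered interventions on $D$. Let $\mathit{Past}(D)$ consist of all variables up to and including the last member of $D$, with $\mathit{Past}(\emptyset)=\emptyset$. Define
$$\mathcal H_D=\{S_i:i\in J(D)\},\qquad \mathcal H^+_D=\mathcal H_D\cup\{\mathit{Past}(D)\}.$$

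**Definition 3.1.** A pattern is *causally acyclic* if $\mathcal H^+_D$ is acyclic for every $D\subseteq\mathcal V$.

Intuitively, an intervention cannot alter the joint distribution of what came before it, even if nobody has observed that distribution. The past therefore acts as one more expert. In Example 2.3, it closes a triangle on $Z_1$, $Z_2$, and $Y$.

**Theorem 3.2.** *A pattern is probabilistically safe iff it is causally acyclic.*

We prove the two directions in turn.

### 3.1 Building a model from its experiments

Let $Q^M_D(v)=\Pr(O_u(v)=D)$. Then
$$P^M_D=\sum_{E\subseteq D}Q^M_E,\qquad Q^M_D=\sum_{E\subseteq D}(-1)^{|D-E|}P^M_E.$$
Since taking marginals is linear, Definition 2.2 is unchanged if we replace $P$ by $Q$.

We first determine which tables $Q_D$ come from a model. Tian, Kang, and Pearl (2006) characterize interventional distributions by inclusion–exclusion in a similar way. We give a direct proof, since we need the construction again in Section 4.

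A *plan* $\sigma$ assigns to each $D\subseteq\mathcal V$ and each $r\in\mathcal R(\mathit{Past}(D))$ an extension $\sigma(D,r)\in\mathcal R(\mathcal V)$ of $r$. It says how the world continues, if left alone, after a history $r$ in which exactly the variables in $D$ were overridden. We use plans as contexts by recursively setting
$$F_C(\sigma,v_{<C})=\sigma(D,v_{\mathit{Past}(D)})_C,$$
where $D$ is the set of variables $X<C$ with $v_X\neq F_X(\sigma,v_{<X})$.

For $D=\{X_1<\dots<X_k\}$ and $0\le t\le k$, write $D_t=\{X_1,\dots,X_t\}$. Given $v$, let $w^t=\sigma(D_t,v_{\mathit{Past}(D_t)})$. Reading $v$ in temporal order shows that
$$O_\sigma(v)=D\iff w^k=v\text{ and, for all }t<k,\ w^t\text{ first differs from }v\text{ at }X_{t+1}.\tag{1}$$

**Lemma 3.3.** *Tables $Q_D$ on $\mathcal V$, one for each $D\subseteq\mathcal V$, are the tables $Q^M_D$ of some probabilistic model $M$ iff $Q_\emptyset$ has total mass 1 and, whenever $X$ is the last member of $D$,*
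$$Q_D|_{\le X}(p,x)=\sum_{x'\ne x}Q_{D-\{X\}}|_{\le X}(p,x')\tag{2}$$
*for all $p\in\mathcal R(\mathcal V_{<X})$ and all values $x$ of $X$.*

*Proof.* Suppose that the tables come from a model. In each context, $(p,x)$ has exactly one extension in which nothing after $X$ is overridden. So both sides of (2) give the probability that the variables overridden in $p$ are exactly $D-\{X\}$ and that $F_X(u,p)\ne x$. The table $Q_\emptyset=P_\emptyset$ has mass 1.

For the converse, choose a random plan as follows. Draw the assignments $\sigma(D,r)$ independently, with probability proportional to $Q_D$ among the extensions of $r$. If these extensions have mass 0, choose one arbitrarily. The contexts are the plans of positive probability.

Fix $v$ and $D=\{X_1<\dots<X_k\}$. For $t\le k$, let $q_t$ be the mass that $Q_{D_t}$ gives to the extensions of $v_{\mathit{Past}(D_t)}$, and let $q_{k+1}=Q_D(v)$. By (2), for $t<k$, the table $Q_{D_t}$ gives mass $q_{t+1}$ to the assignments that first differ from $v$ at $X_{t+1}$. Hence $1=q_0\ge q_1\ge\dots\ge q_{k+1}$.

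The $k+1$ conditions in (1) are independent, and the condition on $w^t$ has probability $q_{t+1}/q_t$ if $q_t>0$. If all the $q_t$ are positive, the product is $q_{k+1}$. Otherwise, the first zero among them makes the product 0, and $q_{k+1}=0$ as well. In both cases, $\Pr(O_\sigma(v)=D)=Q_D(v)$. ∎

*Proof that causal acyclicity suffices in Theorem 3.2.* Suppose that the models agree. By induction on $|D|$, we construct tables $Q_D$ that satisfy (2) and have $Q_D|_{S_i}=Q^i_D$ for all $i\in J(D)$. For $D=\emptyset$, we apply (H1) to the distributions $Q^i_\emptyset$. Here and below, variables that occur in no member of the hypergraph get an arbitrary fixed value.

Now let $X$ be the last member of $D$. Define a table $\rho$ on $\mathit{Past}(D)$ by the right-hand side of (2). If $i\in J(D)$, then $i\in J(D-\{X\})$ and $X\in S_i$. By the induction hypothesis and (2) applied to $M_i$, the marginal of $\rho$ on $S_i\cap\mathit{Past}(D)$ is
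$$\sum_{x'\ne x}Q^i_{D-\{X\}}|_{\le X}(p,x')=Q^i_D|_{\le X}(p,x).$$
So $\rho$ is consistent with each $Q^i_D$ for $i\in J(D)$, and these tables are consistent with one another by agreement. Since $\mathcal H^+_D$ is acyclic, (H1) gives a common extension $Q_D$. It satisfies (2) because it extends $\rho$. Lemma 3.3 now gives a combination. ∎

### 3.2 Making the past observable

The difficulty in the other direction is that no expert need report on the whole past. We get around this by having later variables record the past in one arm of an experiment.

**Lemma 3.4.** *Let $W$ be a core of $\mathcal H^+_D$, and let $(\mu_e)$ be consistent distributions on its faces, over arbitrary finite ranges. There are models $M_1,\dots,M_m$ that agree probabilistically such that*

*(a) they have a probabilistic combination iff the $\mu_e$ have a joint extension;*

*(b) if they have a possibilistic combination, then some assignment to $W$ restricts into the support of every $\mu_e$.*

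*Proof.* Every member of $\mathcal H_D^+$ contains $D$, and no variable of a core lies in every face, so $W\cap D=\emptyset$. Let $W^-=W\cap\mathit{Past}(D)$ and $W^+=W-W^-$. If $T$ is a subset of a face, let $\mu_T$ be the corresponding marginal.

For a distribution $\lambda$ on assignments to $W$, define a model $N_\lambda$ on $\mathcal V$. Its context is an assignment $a$ drawn from $\lambda$, and its equations are as follows.

- If $C\notin W$, then $C$ is binary and $C=0$.
- If $C\in W^-$, then $C=a_C$.
- If $C\in W^+$, then $C=a_C$ when all variables in $D$ have value 1. Otherwise, the value of $C$ is the entire tuple $a_{W^-}$. We enlarge the range of $C$ to include these tuples.

Call an intervention *active* if it sets all of $D$ to 1. The outcome of an inactive intervention depends only on $a_{W^-}$. The outcome of an active one on a set $T$ depends only on $a_{T\cap W}$. Only the experts in $J(D)$ consider active interventions.

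For each $i$, choose $\lambda_i$ with marginal $\mu_{W^-}$ and, if $i\in J(D)$, also with marginal $\mu_{S_i\cap W}$. This is possible by (H1), since a family of two sets is acyclic. Let $M_i=N_{\lambda_i}|_{S_i}$. By the previous paragraph, these models agree, and if $\lambda$ is a joint extension of the $\mu_e$, then $N_\lambda$ is a probabilistic combination.

Conversely, let $M$ be a combination of either kind, and let $a(u)$ be the value of $W$ under $D\gets\vec 1$ in context $u$. It suffices to show, for each face $e$, that $a(u)_e$ always lies in the support of $\mu_e$, and that it has distribution $\mu_e$ in the probabilistic case. This is immediate if $e=S_i\cap W$ for some $i\in J(D)$. The only other possibility is $e=W^-$.

So suppose that $W^-$ is a face, in which case $D\neq\emptyset$. Consider the intervention that sets the last member of $D$ to 0 and the others to 1. The variables in $W^-$ precede the last member of $D$, so they still have the values $a(u)_{W^-}$. For this intervention, the experts in $J(D)$ make two claims, which must hold in every context of $M$. First, two variables of $W^+$ on a common face are equal. Second, if $Z\in W^-$ and $C\in W^+$ lie on a common face, then $Z$ equals the $Z$-coordinate of $C$.

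In both kinds of core, the faces other than $W^-$ connect $W^+$ and join every $Z\in W^-$ to a member of $W^+$. Hence every $C\in W^+$ has the value $a(u)_{W^-}$. Some expert in $J(D)$ observes $C$, and she says that its distribution is $\mu_{W^-}$, as required. ∎

*Proof that causal acyclicity is necessary in Theorem 3.2.* Suppose that some $\mathcal H^+_D$ has a core $W$. We use binary values. If the core is a cycle, let the endpoints of each edge be fair coins, unequal on one edge and equal on all the others. Otherwise, let each $\mu_e$ be uniform on the assignments with exactly one 1.

These families are consistent, but no assignment to $W$ restricts into all their supports. This is clear for the cycle. In the other case, all faces would have the same sum, so all variables would be equal, and that sum would be $0$ or $|W|-1\geq 2$. By Lemma 3.4, the pattern is neither probabilistically nor possibilistically safe. ∎

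The conflict may involve arbitrarily many experts. Take the scopes
$$\{Z_1,X,Y_1\},\ \{X,Y_1,Y_2\},\ \dots,\ \{X,Y_{m-2},Y_{m-1}\},\ \{Z_2,X,Y_{m-1}\},$$
each with focus $\{X\}$, where $Z_1$ and $Z_2$ precede $X$ and the $Y_j$ follow it. The scopes form an acyclic family, but the past of $X$ closes a cycle, and removing any expert breaks that cycle. So there are $m$ agreeing experts who cannot be combined, although every $m-1$ of them can be.

## 4 Combining Models That Can Explain One Another

The pattern of Example 2.4 is causally acyclic, so possibilistic safety must require more. In that example, expert 2 could tell that an outcome arises only when $X$ is actually overridden. Expert 1 knew, from an earlier variable, what happens in such cases. With probabilities, both experts could compute $Q_{\{X\}}$ on their overlap by subtraction, and the conflict would show up as a disagreement. Sets of possible outcomes do not allow this subtraction.

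**Definition 4.1.** A pattern is *aligned* if the following holds for every $D$. Let $S$ be a maximal member of $\mathcal H_D$ whose last variable is not in $D$, and let $X\in D$ and $Y\in S$ satisfy $X<Y$. Then $S'_{<X}\subseteq S$ for every $S'\in\mathcal H_{D_{<Y}}$ that contains $Y$.

Roughly speaking, an expert with a maximal view of an experiment must observe every earlier variable that others use to predict its outcomes. Corollary 4.3 gives a simpler form of the condition in a common case.

**Theorem 4.2.** *A pattern is possibilistically safe iff it is causally acyclic and aligned.*

### 4.1 Alignment is necessary

*Proof of necessity.* We saw in Section 3.2 that causal acyclicity is necessary. Suppose that alignment fails for $D$, $S$, $X$, $Y$, and $S'=S_i$, where $i\in J(D_{<Y})$. Choose $Z\in S_i-S$ with $Z<X$. Let $L$ be the last variable of $S$, which may be $Y$. Make all variables binary, and let $\theta\in\mathcal R(S)$ be 0 on $D$ and 1 elsewhere.

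Define a model $N$ on $\mathcal V$ whose contexts are the assignments $w\in\mathcal R(\mathcal V)$ with $w_Z=w_X$ and $w_S\ne\vec 1$. For $C\notin\{Y,L\}$, the equation is $C=w_C$. For $C\in\{Y,L\}$, it is $C=w_C$ if all earlier variables agree with $w$, and $C=1-\theta_C$ otherwise.

Call the experts in $J(D)$ with scope $S$ *special*. Give them the model $N|_S$ with one extra context, in which the equation for each $C$ is the constant $\theta_C$. Give every other expert the restriction of $N$ to her scope. Expert $i$ is not special, since $Z\in S_i$.

We first check agreement. Since $Z\notin S$, every assignment to $S$ except $\vec 1$ occurs in $N$ without intervention. So the only outcome that the extra context can add is $\vec 1$, and it produces this outcome only under interventions on supersets of $D$. A non-special expert who considers such an intervention is in $J(D)$. By the maximality of $S$, her scope meets $S$ in a proper subset, on which both she and the special experts regard every assignment as possible. Thus the models agree.

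Next, no intervention on a proper subset of $D$ produces $\vec 1$ in a special expert's model. The extra context leaves some member of $D$ at 0. In a context $w$ of $N$, either the intervention agrees with $w$, and the outcome on $S$ is $w_S\ne\vec 1$, or it does not, and $L=1-\theta_L=0$.

Suppose that $M$ is a combination. In some context $u$, the intervention $D\gets\vec 1$ has an outcome $v$ with $v_S=\vec 1$. By the previous paragraph, $O_u(v)=D$. So for each $C\in S$, the intervention $D_{<C}\gets\vec 1$ in context $u$ gives the values $v_{<C}$ before $C$ and the value $\theta_C$ at $C$.

Expert $i$ vouches for this intervention for both $C=X$ and $C=Y$. For $C=X$, she says that $Z=X$, so $v_Z=\theta_X=0$. For $C=Y$, she says that $Z=0$ implies $Y=1-\theta_Y$, because in $N$ the intervention then overrides $w_X=0$. But in context $u$ we have $Z=0$ and $Y=\theta_Y$, a contradiction. ∎

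### 4.2 The two conditions suffice

*Proof of sufficiency.* Suppose that the models agree. Call $w\in\mathcal R(\mathcal V)$ *$D$-allowed* if $w_{S_i}\in B^i_D$ for all $i\in J(D)$. Call $r\in\mathcal R(\mathit{Past}(D))$ *$D$-viable* if, for all $i\in J(D)$, some member of $B^i_D$ agrees with $r$ on their common variables. We use two facts.

(i) *Every $D$-viable $r$ has a $D$-allowed extension.* Root a join tree of $\mathcal H_D^+$ at $\mathit{Past}(D)$, and extend $r$ one scope at a time, visiting parents before children. The variables of a scope that already have values all lie in its parent. So we can continue by viability if the parent is the root, and by agreement otherwise.

(ii) *If $w$ is $D$-allowed, $X$ follows all of $D$, and $r\in\mathcal R(\mathcal V_{\le X})$ agrees with $w$ before $X$, then $r$ is $(D\cup\{X\})$-viable.* This holds because $J(D\cup\{X\})\subseteq J(D)$, and intervening on $X$ changes nothing before $X$.

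Call a plan *good* if $\sigma(D,r)$ is $D$-allowed whenever $r$ is $D$-viable. Good plans exist by (i). Let $M$ have all good plans as its contexts. We show that $M$ is a combination.

Suppose that $\sigma$ is good and $O_\sigma(v)=E$. The empty assignment is $\emptyset$-viable, so (1), (ii), and induction show that $v$ is $E$-allowed. If $E\subseteq D\subseteq A_i$, it follows that $v_{S_i}\in B^i_E\subseteq B^i_D$. Thus $B^M_D|_{S_i}\subseteq B^i_D$.

For the reverse inclusion, suppose that $i\in J(D)$ and that some $v\in B^i_D$ is not in $B^M_D|_{S_i}$. Choose such a counterexample with $|D|$ as small as possible and, subject to that, $|S_i|$ as large as possible. Let $u$ be a context of $M_i$ with $O_u(v)\subseteq D$, and let $L$ be the last variable of $S_i$. We make three observations.

- $O_u(v)=D$, by the minimality of $D$.
- $S_i$ is maximal in $\mathcal H_D$. Otherwise, agreement would extend $v$ to a counterexample on a larger scope.
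- $L\notin D$. Otherwise, replacing $v_L$ by $F_L(u,v_{<L})$ would give a member of $B^i_{D-\{L\}}$. By minimality, $M$ produces this outcome, and intervening on $L$ as well then produces $v$.

Write $D=\{X_1<\dots<X_k\}$ and $X_{k+1}=L$. Let $v^t$ be the outcome of $D_t\gets v_{D_t}$ in $(M_i,u)$. Then $v^k=v$ and, for $t<k$, $v^t$ first differs from $v$ at $X_{t+1}$.

We construct $D_t$-allowed assignments $w^t$ for $0\le t\le k$ such that $w^t$ extends $v^t$ and, for $t\geq1$, agrees with $w^{t-1}$ before $X_t$. This will suffice. Indeed, there is then a good plan with $\sigma(D_t,w^t_{\mathit{Past}(D_t)})=w^t$ for all $t$, and (1) gives $O_\sigma(w^k)=D$, contradicting the choice of $v$.

We get $w^0$ from (H1). For $t\ge1$, let $r$ agree with $w^{t-1}$ before $X_t$ and with $v$ at $X_t$. By (ii) and (i), $r$ has a $D_t$-allowed extension $w$. We must modify $w$ so that it extends $v^t$.

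Join two variables after $X_t$ if they lie in a common member of $\mathcal H_{D_t}$. Let $K$ be the connected component of $X_{t+1}$, and let $\mathcal K$ consist of the members of $\mathcal H_{D_t}$ that meet $K$. Note that $S_i\in\mathcal K$. We claim that
$$S'\subseteq K\cup S_i\quad\text{for every }S'\in\mathcal K.\tag{3}$$
The variables of $S'$ after $X_t$ lie in $K$, and $X_t\in S_i$, so only those before $X_t$ are in question. There is a sequence of maximal members of $\mathcal H_{D_t}$ such that the first contains $X_{t+1}$, the last contains $S'$, and consecutive ones share a variable after $X_t$. By alignment for $D_t$, consecutive members have the same variables before $X_t$. By alignment for $D$ and $S_i$, with $X=X_t$ and $Y=X_{t+1}$, those of the first member lie in $S_i$. This proves (3).

The members of $\mathcal H^+_{D_t}$ outside $\mathcal K$ are disjoint from $K$. By (3), they meet $\bigcup\mathcal K$ only inside $S_i$. A core of $\mathcal K$ would therefore be a core of $\mathcal H^+_{D_t}$, so $\mathcal K$ is acyclic. By (H1), $v^t$ extends to an assignment $z$ on $\bigcup\mathcal K$ with $z_{S_j}\in B^j_{D_t}$ for every $j\in J(D_t)$ such that $S_j\in\mathcal K$.

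Outside $K$, the domain of $z$ is $S_i\cap\mathit{Past}(D_t)$, where both $z$ and $w$ agree with $v$. Let $w^t$ equal $z$ on $K$ and $w$ elsewhere. Each expert in $J(D_t)$ then sees a restriction of either $z$ or $w$, so $w^t$ is $D_t$-allowed. It extends both $v^t$ and $r$, which completes the construction. ∎

FH ask for a combined model that contains the experts' information and nothing more. In the possibilistic setting, such a model exists whenever there is any combination. Take as its contexts all systems of equations on $\mathcal V$ that never produce an outcome that an expert rules out. These include the equations in every context of every combination. So this model is a combination, and a causal formula holds in all of its contexts iff it holds in all contexts of all combinations.

### 4.3 A common set of treatments

Often there is a fixed set $A$ of variables that can be manipulated, and each expert has tested those in her scope. Taking $A=\mathcal V$ gives the case where each expert vouches for all interventions in her model. For such patterns, both kinds of safety can be checked in polynomial time.

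**Corollary 4.3.** *Suppose that $A_i=S_i\cap A$ for all $i$.*

*(a) The pattern is probabilistically safe iff $\mathcal H_\emptyset$ is acyclic and $\mathcal H^+_{\{X\}}$ is acyclic for each $X\in A$.*

*(b) It is possibilistically safe iff, in addition, any two maximal scopes that share some $X\in A$ and a later variable have the same variables before $X$.*

*(c) If $A=\mathcal V$, then the pattern is safe for every order on $\mathcal V$, in either sense, iff $\mathcal H_\emptyset$ is acyclic and distinct maximal scopes share at most one variable.*

*Proof.* For (a), if $D\not\subseteq A$, then $\mathcal H^+_D$ has only one member. If $D\subseteq A$ has last member $X$, then $\mathcal H^+_D$ consists of the members of $\mathcal H^+_{\{X\}}$ that contain $D$. These form a subtree of any join tree of $\mathcal H^+_{\{X\}}$, so $\mathcal H^+_D$ is acyclic.

For (b), note that for $D\subseteq A$, the maximal members of $\mathcal H_D$ are the maximal scopes that contain $D$. Alignment for $D=\{X\}$ thus gives the stated condition. Conversely, the set $S'$ in Definition 4.1 lies in a maximal scope that shares $X$ and $Y$ with $S$, so the stated condition gives alignment.

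For (c), suppose that the condition holds. The extra condition in (b) is then trivial. We get a join tree for $\mathcal H^+_{\{X\}}$ by attaching the maximal scopes containing $X$ to the past, and each other scope to a maximal one containing it.

Conversely, $\mathcal H_\emptyset$ must be acyclic by (a). Suppose that distinct maximal scopes share $X$ and $Y$, and order the variables so that $X<Y$ are the last two. If $\mathcal H^+_{\{X\}}$ has a join tree, root it at the past $\mathcal V-\{Y\}$. Among the scopes containing $Y$, the one nearest the root lies on the path from each of the others to the root. It therefore contains them all, contradicting maximality. ∎

The condition in (c) is Berge-acyclicity of the maximal scopes, the most restrictive notion in the hierarchy of Fagin (1983). The classical theorems need only the least restrictive one.

We can also compare our conditions with the requirement that there be a best-informed expert for each variable. Suppose that, for each $C$, the sets $(S_i)_{<C}$ with $C\in S_i$ are nested. Then the pattern is causally acyclic: the last variable of a core of $\mathcal H_D^+$ would lie outside the past, and hence in only one face, which is impossible. Example 2.4 shows that nesting does not suffice for possibilistic safety. Nor is nesting necessary for either kind of safety. If we reorder Example 2.3 as $X<Z_1<Z_2<Y$, so that the experts study different mediators, then the pattern is safe in both senses.

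## 5 Computational Complexity

If a pattern is not safe, we might hope that some further simple test tells us when agreeing experts can be combined. For probabilistic models, we show that this is never the case. We assume that equations are given by Boolean circuits, that ranges and sets of contexts are initial segments of the natural numbers with sizes written in binary, and that contexts are uniformly distributed.

**Theorem 5.1.** *Deciding whether models have a probabilistic combination is in EXP, even if the pattern is part of the input. For every fixed pattern that is not causally acyclic, the problem is EXP-complete, even for models that agree.*

*Proof.* By Lemma 3.3, a combination exists iff there are nonnegative numbers $Q_D(v)$ that satisfy (2) and have the marginals required by the experts. This linear program has exponential size and can be written down by enumerating contexts, which gives the upper bound.

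For the lower bound, we encode a computation as a linear system, then as distributions on a triangle, and finally as distributions on an arbitrary core. The fact that three-way tables can encode linear programs is due to De Loera and Onn (2006); we give a direct encoding that can be sampled by small circuits. The passage from triangles to other cores follows the strategy of Atserias and Kolaitis (2021).

*A linear system.* In the succinct circuit value problem, a small circuit describes the gates of an exponentially larger one, and we ask whether the last gate has value 1. This problem is EXP-complete (Papadimitriou 1994, Chapter 20). We can assume that each gate is either a constant or the NOR of two distinct earlier gates.

Give each gate $g$ four unknowns $z_g,s_g,s'_g,s''_g\in[0,1]$. If $g$ is a constant, require that $z_g$ have its value. If $g$ is the NOR of $h$ and $h'$, require that
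$$z_g+z_h+s_g=1,\qquad z_g+z_{h'}+s'_g=1,\qquad z_g+z_h+z_{h'}+s''_g=2.$$
By induction, these equations are solvable and force each $z_g$ to be the value of $g$. Add the equation $z_g=1$ for the last gate.

Now double the number of unknowns by adding unused ones, and rename them all $z_0,\dots,z_{n-1}$. We can then require that $\sum_p z_p=n/2$ without affecting solvability. List the other equations, repeating some so that each gate contributes three, as
$$\sum_{p\in I_\tau}z_p=b_\tau\qquad(\tau\in\mathbb Z_\ell).$$
Here $\ell\geq4$, $I_\tau\neq\emptyset$, and $0\le b_\tau\le|I_\tau|\le4\le n/2$. Both $I_\tau$ and $b_\tau$ can be computed from $\tau$ in polynomial time.

*A triangle.* Let $W_1$ range over indices $p$, let $W_2$ range over pairs $(\tau,\beta)\in\mathbb Z_\ell\times\{0,1\}$, and let $W_3$ range over $c\in\mathbb Z_\ell$. Define three distributions.

- In $\mu_{12}$, $p$ and $\tau$ are independent and uniform, and $\beta=1$ iff $p\in I_\tau$.
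- In $\mu_{13}$, $p$ and $c$ are independent and uniform.
- In $\mu_{23}$, $(\tau,\beta)$ is distributed as in $\mu_{12}$, and $c\in\{\tau,\tau+1\}$. The probability that $c=\tau+1$ is $b_\tau/|I_\tau|$ if $\beta=1$, and $(n/2-b_\tau)/(n-|I_\tau|)$ if $\beta=0$.

In $\mu_{23}$ we have $\Pr(c=\tau+1\mid\tau)=1/2$, so $c$ is uniform and the three distributions are consistent.

An extension of $\mu_{12}$ with $c\in\{\tau,\tau+1\}$ is described by the numbers $z_{p,\tau}=\Pr(c=\tau+1\mid p,\tau)$. It satisfies $\Pr(c\mid p)=(z_{p,c-1}+1-z_{p,c})/\ell$. So it has marginal $\mu_{13}$ iff $z_{p,\tau}$ is a number $z_p$ that does not depend on $\tau$. It then has marginal $\mu_{23}$ iff, for every $\tau$,
$$\sum_{p\in I_\tau}z_p=b_\tau\quad\text{and}\quad\sum_{p\notin I_\tau}z_p=n/2-b_\tau.$$
Thus a joint extension exists iff the last gate has value 1.

Call a distribution *samplable* if we can construct, in polynomial time, a circuit that generates it exactly from a uniform context. Any two of our three distributions have a samplable common extension. For $\mu_{12}$ and $\mu_{13}$, add an independent $c$ to $\mu_{12}$. For $\mu_{13}$ and $\mu_{23}$, add an independent $p$ to $\mu_{23}$. For $\mu_{12}$ and $\mu_{23}$, sample $\mu_{12}$ and then draw $c$ given $(\tau,\beta)$. The probabilities needed for this draw have the common denominator $12(n-1)(n-2)(n-3)(n-4)$.

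*An arbitrary core.* Let $\{W_1,\dots,W_k\}$ be a core of some $\mathcal H_D^+$. If it is a cycle, listed in cyclic order, make $W_4,\dots,W_k$ copies of $W_3$. This clearly preserves the existence of a joint extension.

Otherwise $k\ge4$, and we let $W_4,\dots,W_k$ be bits. For a distribution $\lambda$ on triples, define $\hat\lambda$ as follows. Draw the value $y$ of $(W_1,W_2,W_3)$ uniformly, and independently draw $y'$ from $\lambda$. Then draw the bits uniformly, subject to having even parity iff $y=y'$.

On a face that omits a bit, $\hat\lambda$ is uniform, and we give such faces the uniform distribution. On the face that omits $W_3$, the pair $(y_1,y_2)$ is uniform, and the parity is even with conditional probability $\lambda|_{\{W_1,W_2\}}(y_1,y_2)/|\mathcal R(W_3)|$. We give that face this distribution, with $\mu_{12}$ in place of the marginal of $\lambda$. We treat the faces that omit $W_1$ and $W_2$ similarly. If $\lambda$ is a joint extension for the triangle, then $\hat\lambda$ is one for the core. Conversely, conditioning a joint extension for the core on even parity gives one for the triangle.

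For both kinds of core, any two faces have a samplable common extension, obtained by applying the construction to one of the three samplable extensions above. In particular, the distributions on the faces are consistent. Each $\lambda_i$ in the proof of Lemma 3.4 needs to match at most two faces, so it can be chosen to be samplable. That lemma therefore produces, in polynomial time, agreeing models that have a combination iff the last gate has value 1. ∎

Since $\mathrm P\ne\mathrm{EXP}$, this dichotomy rests on no unproved assumption. The hardness does rely on variables with many values. If the pattern is fixed and the experts' tables are written out in full, then the linear program above has polynomial size.

## 6 Conclusion

We have determined when agreement on shared experiments guarantees that experts' causal models can be combined. With probabilities, the past of each intervention must be treated as an additional expert, and this is the only new obstruction. With possible outcomes alone, the experts' scopes must also be aligned. Both conditions depend only on who observes and tests which variables, so a decision-maker can check them before commissioning any studies.

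Our combinations reproduce the experts' experiments and respect the temporal order. They need not preserve the experts' untestable counterfactual claims, nor assumptions that particular edges or confounders are absent. We do not know which patterns are safe when the combined model must also respect a given sparse causal graph. That seems to us the natural next question.
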